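# One Identity for the Consistency of Post-Residualized Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-residualized weighting generalizes an experiment to a target population by subtracting predictions learned from population data and then reweighting. Huang, Egami, Hartman and Miratrix showed that it consistently estimates the population average treatment effect (PATE) whether or not the predictive model is correct. We give a simpler proof. Up to a scale factor, the estimation error is exactly one weighted covariance, and the predictive model cancels from the relevant moment unit by unit. The proof needs only first-moment conditions, and it allows estimated weights and a model that is refitted as the data grow. Replacing a mean by a projection gives the covariate-adjusted theorem without least squares asymptotics, and with no moment or rank condition on the covariates. The efficiency formulas follow from the same identity.

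## 1 Introduction

Experiments are rarely run on a representative sample of the population that a policy will affect. The usual remedy is to reweight the experimental units (Cole and Stuart, 2010; Buchanan et al., 2018), often at a high cost in precision. To recover some of it, Huang, Egami, Hartman and Miratrix (2021), henceforth HEHM, first subtract from each outcome a prediction fitted on population data. Their main result, Theorem 1, is that this estimator is consistent for the PATE however the predictive model is specified. Their Theorem 3 extends this to covariate adjustment, and their Theorems 2 and 4 give the efficiency gains. We keep their numbering.

HEHM split the estimator into an outcome part and a prediction part and take the limits of four ratios, built from six sample averages. In doing so they treat the weights as known and the population data as fixed. The shortest route we know in the literature combines two other arguments. Residuals are themselves outcomes with unchanged treatment effects (Sales, Hansen and Rowan, 2018; Gagnon-Bartsch et al., 2021, Section 3.1), so one can apply the proof for the ordinary weighted estimator, which finds the limits of four averages (Egami and Hartman, 2021, Section SM-2). On either route, covariate adjustment is a further step, usually handled through convergence of the regression coefficients. Estimated weights are treated by Buchanan et al. (2018) and Colnet et al. (2022).

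We work directly with the estimation error. Theorem 1 then reduces to the fact that two mean-zero averages vanish while a third average stays bounded. We never find the limit of an arm mean, a fitted model or a nuisance coefficient, and these limits need not exist. For known weights, a fixed model and no covariates, the earlier route is already short and our saving is modest. The larger saving is in the general form of the result, Theorem 3, where a one-line variance bound replaces least squares theory and its conditions on the covariates.

The ingredients are classical. Testing a centered treatment against an outcome with the effect removed is the estimating equation of Robins, Mark and Newey (1992); see also Rosenbaum (2002). The cancellation of predictions under randomization underlies the unbiased estimators of Aronow and Middleton (2013) and Gagnon-Bartsch et al. (2021). Our projection identity is the Frisch–Waugh–Lovell formula (see Ding, 2021), and controlling regression adjustment through the projection matrix is in the spirit of Lei and Ding (2021). Our contribution is to combine these into a short, complete proof.

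Section 2 gives notation and assumptions. Section 3 treats the post-residualized weighted estimator, Section 4 adds covariate adjustment, and Section 5 uses the prediction as a covariate. All proofs are in the Supplementary Materials, and none relies on a result of HEHM.

## 2 Existing Estimators for Generalization

### 2.1 Setup

The experiment consists of $n$ i.i.d. units from a distribution $\tilde F$. Unit $i$ has a binary treatment $T_i$, potential outcomes $Y_i(1)$ and $Y_i(0)$, observed outcome $Y_i=Y_i(T_i)$, and pre-treatment covariates $\mathbf X_i$. A possibly different pre-treatment vector $\tilde{\mathbf X}_i\in\mathbb R^k$ is used for adjustment. The target population has distribution $F$, and the PATE is
$$\tau=\mathbb E_F\{Y_i(1)-Y_i(0)\}.$$
An expectation without a subscript refers to the actual sampling process.

The population data $\mathcal D$ are independent of the experiment and may change with $n$. They determine a residualizing model $\hat g$. Write $\hat Y_i=\hat g(\mathbf X_i)$, $\hat e_i=Y_i-\hat Y_i$ and $\hat e_i(t)=Y_i(t)-\hat Y_i$. Let $\mathcal B$ denote the baseline information: $\mathcal D$ together with all covariates and potential outcomes in the experiment.

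### 2.2 Assumptions

The identifying assumptions are those of HEHM.

**Assumption 1 (Randomization).** $T_i$ is independent of $(Y_i(1),Y_i(0),\mathbf X_i,\tilde{\mathbf X}_i)$, and $p=\Pr(T_i=1)\in(0,1)$.

**Assumption 2 (Ignorability of Sampling).** The law of $(Y_i(1),Y_i(0))$ given $\mathbf X_i$ is the same under $F$ and $\tilde F$.

**Assumption 3 (Positivity).** The law of $\mathbf X_i$ under $F$ has a density $w$ with respect to its law under $\tilde F$.

Put $w_i=w(\mathbf X_i)$. Conditioning on $\mathbf X_i$ shows that, for nonnegative or $F$-integrable $h$,
$$\mathbb E\{w_i\,h(\mathbf X_i,Y_i(1),Y_i(0))\}=\mathbb E_F\,h(\mathbf X_i,Y_i(1),Y_i(0)).\tag{1}$$

### 2.3 Estimation of PATE

Let $\hat w_i$ be estimated weights. None of the estimators depends on their scale, so we scale them to average one. For a vector $A=(A_i)$, write
$$\langle A\rangle=\frac1n\sum_{i=1}^n\hat w_iA_i,\qquad \hat p=\langle T\rangle,$$
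with products of vectors taken entrywise.

**Definition 1 (Post-Residualized Weighted Estimator).**
$$\hat\tau_W^{res}=\frac{\langle T\hat e\rangle}{\hat p}-\frac{\langle(1-T)\hat e\rangle}{1-\hat p}.$$
The conventional estimator $\hat\tau_W$ is the case $\hat g=0$.

HEHM require consistently estimated weights without naming a mode of convergence, and they use integrability tacitly. We make both explicit.

**Assumption 4 (Consistent Weights).** $\Delta_n=n^{-1}\sum_i|\hat w_i-w_i|\,(1+|\hat e_i|)\xrightarrow{p}0$.

**Assumption 5 (Integrability).** $\mathbb E_F|Y_i(t)|<\infty$ for $t=0,1$, and $w_1\hat Y_1$ is uniformly integrable in $n$.

**Remark.** These conditions add nothing in the setting of HEHM's proof. For a fixed model, Assumption 5 says only that the population means of $Y_i(t)$ and $\hat Y_i$ exist, and known weights then satisfy Assumption 4. Supplementary Materials B verifies the conditions in common cases. It also shows that the theorem fails without integrability of the model, or without the factor $|\hat e_i|$ in Assumption 4.

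## 3 Post-Residualized Weighting

### 3.1 Consistency

**Theorem 1 (Consistency).** *Under Assumptions 1–5, whatever the residualizing model,*
$$\hat\tau_W^{res}\xrightarrow{p}\tau.$$

The proof, in Supplementary Materials A.2, rests on two equations. Center the treatment and remove the average effect from the residual:
$$D_i=T_i-p,\qquad U_i=\hat e_i-\tau T_i.$$
Then
$$\hat p(1-\hat p)\,(\hat\tau_W^{res}-\tau)=\langle DU\rangle-\langle D\rangle\langle U\rangle,\tag{2}$$
$$\mathbb E(D_iU_i\mid\mathcal B)=p(1-p)\{Y_i(1)-Y_i(0)-\tau\}.\tag{3}$$
The right side of (3) does not involve the model and has weighted mean zero. The law of large numbers therefore sends the right side of (2) to zero.

### 3.2 Efficiency Gains

For the efficiency results we follow HEHM's derivation: the weights are known, the model is fixed, and $\mathrm{AVar}(\hat\tau)$ is the variance of the normal limit of $\sqrt n(\hat\tau-\tau)$. Define
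$$\mathrm{Cov}_w(A,B)=\mathbb E\big[w^2\{A-\mathbb E(wA)\}\{B-\mathbb E(wB)\}\big],\qquad \mathrm{Var}_w(A)=\mathrm{Cov}_w(A,A).$$
For a pre-treatment variable $m$, put
$$V(m)=\frac{\mathrm{Var}_w(Y(1)-m)}{p}+\frac{\mathrm{Var}_w(Y(0)-m)}{1-p}.$$

**Theorem 2 (Efficiency Gain).** *In this setting, suppose Assumptions 1–5 hold and $Y(1)$, $Y(0)$ and $\hat Y$ have finite $\mathrm{Var}_w$. Then $\mathrm{AVar}(\hat\tau_W^{res})=V(\hat Y)$, and*
$$\mathrm{AVar}(\hat\tau_W)-\mathrm{AVar}(\hat\tau_W^{res})=\frac{2\,\mathrm{Cov}_w(Y(1),\hat Y)}{p}+\frac{2\,\mathrm{Cov}_w(Y(0),\hat Y)}{1-p}-\frac{\mathrm{Var}_w(\hat Y)}{p(1-p)}.$$

The proof (A.3) applies the central limit theorem to (2). Since (2) is exact, no delta method is needed.

### 3.3 Diagnostics

Equation (2) also settles what happens for models outside Assumptions 4 and 5. Call the weights *blind* if they are $\mathcal B$-measurable. This holds when they are fitted from covariates and sample membership, as in HEHM.

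**Corollary 1 (Which Models Preserve Consistency).** *Suppose the weights are blind and Assumptions 1–5 hold for the zero model. For an arbitrary model $\hat g$, we have $\hat\tau_W^{res}\xrightarrow{p}\tau$ if and only if*
$$s_n^2=\frac1{n^2}\sum_i\hat w_i^2\big(\hat Y_i-\langle\hat Y\rangle\big)^2\xrightarrow{p}0.$$

The proof is in A.4. The quantity $s_n$ can be computed before any experimental outcome is seen.

## 4 Post-Residualized Weighting with Covariate Adjustment

**Definition 2 (Post-Residualized Weighted Least Squares Estimator).** The estimator $\hat\tau_{wLS}^{res}$ is the first coordinate of any minimizer $(b,\alpha,\gamma)$ of
$$\big\langle(\hat e-bT-\alpha-\tilde{\mathbf X}^\top\gamma)^2\big\rangle.$$
The estimator $\hat\tau_{wLS}$ is the case $\hat g=0$.

### 4.1 Consistency

**Theorem 3 (Consistency with Covariate Adjustment).** *Suppose Assumptions 1–5 hold, the weights are blind and nonnegative, and $\langle\hat e^2\rangle=O_p(1)$. Then, for any pre-treatment covariates $\tilde{\mathbf X}_i\in\mathbb R^k$,*
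$$\hat\tau_{wLS}^{res}\xrightarrow{p}\tau.$$

For known weights and a fixed model, the condition on $\langle\hat e^2\rangle$ holds whenever HEHM's population least squares criterion is finite. The covariates may be collinear and need not have any moments.

The proof (A.5) repeats that of Theorem 1, with the mean $\langle D\rangle$ replaced by the projection of $D$ onto the intercept and covariates. This projection is small because a random assignment is nearly orthogonal to any $k+1$ directions chosen in advance.

### 4.2 Efficiency Gain

Let $Z=(1,\tilde{\mathbf X}^\top)^\top$. Let $\gamma_*$ and $\gamma_*^{res}$ be the coefficients of $\tilde{\mathbf X}$ in the $w$-weighted population regressions of $Y$ and of $\hat e$ on $(T,Z)$.

**Theorem 4 (Efficiency Gain with Covariate Adjustment).** *Under the conditions of Theorem 2, suppose also that $\mathbb E\{(w+w^2)|Z|^2\}$ and $\mathbb E_F\{Y(1)^2+Y(0)^2+\hat Y^2\}$ are finite and $\mathbb E(wZZ^\top)$ is nonsingular. With $h=\tilde{\mathbf X}^\top\gamma_*^{res}$,*
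$$\begin{aligned}\mathrm{AVar}(\hat\tau_{wLS})-\mathrm{AVar}(\hat\tau_{wLS}^{res})={}&V(\tilde{\mathbf X}^\top\gamma_*)-V(\hat Y)\\&+\frac{2\,\mathrm{Cov}_w(\hat e(1),h)}{p}+\frac{2\,\mathrm{Cov}_w(\hat e(0),h)}{1-p}-\frac{\mathrm{Var}_w(h)}{p(1-p)}.\end{aligned}$$

The two lines are HEHM's terms (a) and (b). The usual least squares conditions appear here because the statement involves the population coefficients. The proof is in A.6.

## 5 Extension: Using the Predicted Outcomes as a Covariate

HEHM also regress $Y$ on an intercept, $T$ and $\hat Y$, without or with $\tilde{\mathbf X}$. The coefficients of $T$ in these weighted regressions are $\hat\tau_W^{cov}$ and $\hat\tau_{wLS}^{cov}$. For them the model needs no condition at all, not even integrability.

**Corollary 2.** *If the hypotheses of Theorem 3 hold for the zero model, then $\hat\tau_W^{cov}$ and $\hat\tau_{wLS}^{cov}$ are consistent for $\tau$ for every sequence of models $\hat g$.*

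## 6 Conclusion

The consistency of post-residualized weighting comes from one fact: after weighting, the centered treatment is uncorrelated with $Y-\hat g(\mathbf X)-\tau T$. Writing the error as the sample version of that covariance proves the theorem directly, and the same step handles covariate adjustment and efficiency. Our consistency results allow estimated weights and refitted models. The efficiency results, like HEHM's derivations, hold both fixed.

---

# Supplementary Materials

## A Proofs and Derivations

### A.1 The Weak Law

For a fixed model, the ordinary law of large numbers suffices. Its textbook proof also covers a model that changes with $n$.

**Lemma 1.** *For each $n$, let $\xi_1,\dots,\xi_n$ be i.i.d. with mean zero given $\mathcal D$. If $\xi_1$ is uniformly integrable in $n$, then $n^{-1}\sum_i\xi_i\xrightarrow{p}0$.*

*Proof.* Split $\xi_i$ according to whether $|\xi_i|\le K$, and center both parts given $\mathcal D$. Bounding the first average in $L^2$ and the second in $L^1$ gives
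$$\mathbb E\Big|\frac1n\sum_i\xi_i\Big|\le \frac K{\sqrt n}+2\,\mathbb E\big(|\xi_1|\mathbf 1\{|\xi_1|>K\}\big).$$
Let $n\to\infty$ and then $K\to\infty$. ∎

### A.2 Proof of Theorem 1

Clearing denominators in Definition 1 gives $\hat p(1-\hat p)\hat\tau_W^{res}=\langle(T-\hat p)\hat e\rangle$. Since $\langle(T-\hat p)T\rangle=\hat p(1-\hat p)$ and $T-\hat p=D-\langle D\rangle$, equation (2) follows.

Averaging over $T_i$ gives
$$\mathbb E(D_iU_i\mid\mathcal B)=p(1-p)\{Y_i(1)-\hat Y_i-\tau\}-(1-p)p\{Y_i(0)-\hat Y_i\},$$
which is (3). Hence $w_iD_iU_i$ has mean zero given $\mathcal D$, by (1). So does $w_iD_i$, by randomization.

Replacing $\hat w_i$ by $w_i$ changes each of $\langle DU\rangle$, $\langle D\rangle$ and $\langle U\rangle$ by at most $(1+|\tau|)\Delta_n\xrightarrow{p}0$. After this replacement the summands are uniformly integrable, by (1) and Assumption 5. Lemma 1 and Markov's inequality therefore give
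$$\langle DU\rangle\xrightarrow{p}0,\qquad\langle D\rangle\xrightarrow{p}0,\qquad\langle U\rangle=O_p(1).$$
Thus $\hat p=p+\langle D\rangle\xrightarrow{p}p\in(0,1)$. The estimator is defined with probability tending to one, and (2) gives $\hat\tau_W^{res}\xrightarrow{p}\tau$. ∎

### A.3 Proof of Theorem 2

Here $\hat w_i=w_i/\bar w$, where $\bar w=n^{-1}\sum_iw_i\xrightarrow{p}1$. The right side of (2) is unchanged if $U$ is replaced by $R=U-\mathbb E\{w\hat e(0)\}$. On the event $T=t$ we have $R=\hat e(t)-\mathbb E\{w\hat e(t)\}$. So $wR$ and $wDR$ have mean zero and finite variance, and $\sqrt n\langle D\rangle\langle R\rangle=o_p(1)$.

By the central limit theorem and Slutsky's lemma, $\sqrt n(\hat\tau_W^{res}-\tau)$ has a centered normal limit with variance
$$\frac{\mathbb E(w^2D^2R^2)}{p^2(1-p)^2}=\frac{\mathbb E(w^2R^2\mid T=1)}p+\frac{\mathbb E(w^2R^2\mid T=0)}{1-p}.\tag{4}$$
This equals $V(\hat Y)$, and the zero model gives $\mathrm{AVar}(\hat\tau_W)=V(0)$. By bilinearity of $\mathrm{Cov}_w$,
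$$V(m)-V(m+h)=\frac{2\,\mathrm{Cov}_w(Y(1)-m,h)}p+\frac{2\,\mathrm{Cov}_w(Y(0)-m,h)}{1-p}-\frac{\mathrm{Var}_w(h)}{p(1-p)}.\tag{5}$$
Take $m=0$ and $h=\hat Y$. ∎

### A.4 Proof of Corollary 1

Let $c_i=\hat w_i(\hat Y_i-\langle\hat Y\rangle)/n$ and $S=\sum_ic_iD_i$. Applying (2) to both models gives $\hat p(1-\hat p)(\hat\tau_W-\hat\tau_W^{res})=S$. By A.2 for the zero model, $\hat\tau_W\xrightarrow{p}\tau$ and $\hat p\xrightarrow{p}p$. So consistency is equivalent to $S\xrightarrow{p}0$.

Put $q=p(1-p)$. The $c_i$ are $\mathcal B$-measurable and $|D_i|\le1$, so
$$\mathbb E(S^2\mid\mathcal B)=qs_n^2,\qquad\mathbb E(S^4\mid\mathcal B)\le3s_n^4.$$
Sufficiency follows from Chebyshev's inequality given $\mathcal B$.

For necessity, use the Paley–Zygmund inequality: $\Pr(A\ge\mathbb EA/2)\ge(\mathbb EA)^2/(4\,\mathbb EA^2)$ when $A\ge0$ and $0<\mathbb EA^2<\infty$. Applied to $A=S^2$ given $\mathcal B$, it yields
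$$\Pr(S^2>q\varepsilon/2)\ge\frac{q^2}{12}\Pr(s_n^2>\varepsilon)\qquad\text{for every }\varepsilon>0.\qquad∎$$

### A.5 Proof of Theorem 3 and Corollary 2

On the units with $\hat w_i>0$, use the inner product $\langle AB\rangle$ and its norm $\|\cdot\|$. Let $P$ be the orthogonal projection onto the span of the constant vector and the $k$ covariate columns.

The vector $D-PD=T-PT$ is orthogonal to that span. As a combination of regressors, it is also orthogonal to the least squares residual. Hence $\langle(D-PD)(\hat e-\hat\tau_{wLS}^{res}T)\rangle=0$, that is,
$$\|D-PD\|^2\,(\hat\tau_{wLS}^{res}-\tau)=\langle DU\rangle-\langle(PD)U\rangle.\tag{6}$$

Gram–Schmidt gives a $\mathcal B$-measurable orthonormal basis $v_1,\dots,v_r$ of the span, with $r\le k+1$. Given $\mathcal B$, the $D_i$ are independent and centered, so
$$\mathbb E(\|PD\|^2\mid\mathcal B)=\sum_j\mathbb E(\langle Dv_j\rangle^2\mid\mathcal B)=\frac{p(1-p)}{n^2}\sum_{j,i}\hat w_i^2v_{ji}^2\le(k+1)\max_i\frac{\hat w_i}n.$$
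This bound tends to zero in probability, because $\max_i\hat w_i/n\le\Delta_n+\max_iw_i/n$ and
$$\Pr(\max_iw_i>\varepsilon n)\le\varepsilon^{-1}\,\mathbb E(w_1\mathbf 1\{w_1>\varepsilon n\})\to0.$$
So $\|PD\|\xrightarrow{p}0$ by Markov's inequality given $\mathcal B$.

In (6) we now have $|\langle(PD)U\rangle|\le\|PD\|(\|\hat e\|+|\tau|)\xrightarrow{p}0$, and $\langle DU\rangle\xrightarrow{p}0$ by A.2. Also $\|D-PD\|\ge\min(p,1-p)-\|PD\|$. This proves Theorem 3.

The argument used only that the covariate columns are $\mathcal B$-measurable. Apply it with the zero model and with $\hat Y$ as one more column to obtain Corollary 2. ∎

### A.6 Proof of Theorem 4

Choose $\theta$ so that $R=U-Z^\top\theta$ satisfies $\mathbb E(wZR)=0$. By A.2 and randomization, $\mathbb E(wDR)=0$, and therefore $\mathbb E(wTR)=0$. So $(\tau,\theta)$ solves the population normal equations for regressing $\hat e$ on $(T,Z)$. The solution is unique, because the weighted second-moment matrix of $(D,Z)$ is block diagonal and nonsingular. It follows that, on the event $T=t$, $R$ equals $\hat e(t)-h$ minus its weighted mean.

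Since $D-PD$ is orthogonal to the columns of $Z$, we may replace $U$ by $R$ in (6). The central limit theorem and the law of large numbers give
$$\langle(PD)R\rangle=\langle DZ\rangle^\top\langle ZZ^\top\rangle^{-1}\langle ZR\rangle=O_p(n^{-1/2})\,O_p(1)\,o_p(1),$$
and $\|D-PD\|^2\xrightarrow{p}p(1-p)$. Thus $\sqrt n(\hat\tau_{wLS}^{res}-\tau)$ has a centered normal limit with variance (4), which now equals $V(\hat Y+h)$.

The zero model gives $\mathrm{AVar}(\hat\tau_{wLS})=V(\tilde{\mathbf X}^\top\gamma_*)$. Add and subtract $V(\hat Y)$, and apply (5) with $m=\hat Y$. ∎

## B The Regularity Conditions

This section is not needed for the proofs above.

**Models.** Suppose $\sup_n\mathbb E_F\hat Y^2<\infty$, where the expectation also averages over $\mathcal D$. By (1) and Cauchy–Schwarz,
$$\mathbb E\big(w|\hat Y|\mathbf 1\{w|\hat Y|>K\}\big)\le(\mathbb E_F\hat Y^2)^{1/2}\,{\Pr}_F(w|\hat Y|>K)^{1/2}.$$
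This tends to zero uniformly in $n$ as $K\to\infty$. So the model satisfies Assumption 5, whether or not it converges.

**Weights.** Under Assumption 5, it suffices to check Assumption 4 before rescaling, since the rescaling factor then tends to one. Each of the following is enough.

1. The weights are known, or $|\hat w_i-w_i|\le\epsilon_nw_i$ for all $i$ with $\epsilon_n\xrightarrow{p}0$.
2. We have $n^{-1}\sum_i(\hat w_i-w_i)^2\xrightarrow{p}0$ and $n^{-1}\sum_i\hat e_i^2=O_p(1)$. This follows from Cauchy–Schwarz.
3. As with logistic regression or entropy balancing, $w_i=e^{\lambda^\top b(\mathbf X_i)}$ and $\hat w_i=e^{\hat\lambda^\top b(\mathbf X_i)}$ with $\hat\lambda\xrightarrow{p}\lambda$, and $\sup_n\mathbb E\{w_1e^{\delta|b(\mathbf X_1)|}(1+|\hat e_1|)\}<\infty$ for some $\delta>0$. Indeed, when $|\hat\lambda-\lambda|\le\delta$, convexity gives $|\hat w_i-w_i|\le\delta^{-1}|\hat\lambda-\lambda|\,w_ie^{\delta|b(\mathbf X_i)|}$.

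**Why some conditions are needed.** Let $\mathbf X$ contain a coordinate $C$ that has the same law under $F$ and $\tilde F$ and is independent of the other coordinates under both. Then $w$ does not depend on $C$.

First take $C$ standard Cauchy, $Y(1)=Y(0)=0$, $\hat g=C$ and known weights. A convex combination of independent standard Cauchy variables is standard Cauchy. So $\hat\tau_W^{res}$ is Cauchy with scale 2 whenever it is defined, and it is not consistent.

Next take $C$ standard exponential, $Y(1)=C$, $Y(0)=0$ and $\hat g=0$, so that $\tau=1$. Add $n/\max_iC_i$ to the true weight of the unit with the largest $C_i$. Then $n^{-1}\sum_i|\hat w_i-w_i|\xrightarrow{p}0$. But with probability $p$ that unit is treated, and the estimate is then $1+1/p+o_p(1)$.
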